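# One Exposure Is Enough: The Optimal Mixture of Facts and Reasoning Traces, and a Transformer That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed training budget can be spent on atomic facts or on reasoning traces that cover only some of those facts. We solve this allocation problem asymptotically for the state-tracking task of J. Huang et al. (2026). For every budget proportional to the number of facts, we compute the highest accuracy that any learner can reach on a random world, even if it chooses its data sources adaptively. We then prove that a transformer layer with softmax attention and a wide quadratic MLP reaches this accuracy, with the exact constant. All weights are trained together by one-pass SGD on the cross-entropy, with one constant learning rate. Apart from a vanishing fraction of facts, a fact seen once becomes usable at every step of every chain. The resulting mixture law is explicit. When facts are equally frequent, the optimal amount of reasoning data stops growing with the budget. When frequencies have a polynomial tail, the optimal share converges to an explicit constant.

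## 1 Introduction

Atomic examples reach every fact but never show how facts are chained. Reasoning traces show chaining and state several facts at once, but they miss part of the fact table. This leads to the question we study: **what is the best accuracy that a fixed budget can buy, which mixture buys it, and does a trained transformer achieve it?**

J. Huang et al. (2026) formulated the allocation problem in **state tracking**, where some *held* facts occur in atomic examples but never in traces. Their experiments use a transformer layer with softmax attention, an MLP and the cross-entropy loss. Their theorem concerns a scalar linear-attention surrogate under population gradient flow. It places the optimal atomic weight in $(1/3,2/3)$, increasing with chain length and decreasing with the held fraction. The training time is fixed while the number $N$ of entities grows, and over that time the held error changes by $O(N^{-4})$. The theorem therefore describes the very start of learning. It leaves open whether the transformer ever composes held facts, and which mixture is best once it does.

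We answer both questions. With $D=N^2$ facts, attention learns where to look from roughly $\sqrt D$ traces, because by then some facts have occurred twice. From that point on, the MLP files each fact in a memory slot shared by all reasoning steps. **Teaching composition therefore takes a vanishing share of the budget, and the optimal mixture is decided by how many distinct facts the data reveal.**

**Contributions.** First, we analyze joint training of the attention matrix and both MLP layers on individual samples (Theorem 1). We show that one exposure to a fact suffices for its use in any chain, and we give a formula for the test loss of every prediction. Second, we derive the resulting learning curve and prove that no algorithm or adaptive curriculum improves on it (Theorem 2). Third, we solve for the optimal mixture (Corollary 3). The surrogate's dependence on coverage survives at small budgets. At large budgets it reverses for chains of length at least three.

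## 2 Related Work

**Reasoning data and data mixtures.** Akter et al. (2026) find empirically that reasoning data help during pretraining. Our task, objective and base architecture come from J. Huang et al. (2026). Hutter (2021) derives learning curves for an idealized learner that remembers whatever it has seen. Medvedev et al. (2025) optimize mixtures for such learners and for power-law learning curves, and the calculation in Corollary 3 is of the same kind. To treat chains of thought, they assume that success on a step does not depend on its context. Dai and Zheng (2026) derive mixing laws from skill and linear-regression models. We prove one-exposure memorization and independence from context for a trained transformer.

**Transformer theory.** Y. Huang et al. (2025) prove that transformers learn state tracking with chain of thought. They train the MLP and the attention in separate stages on the population loss, and their fact table is polylogarithmic in the vocabulary size. Y. Huang et al. (2026) and R. Huang et al. (2026) train attention over a fixed MLP that already stores the facts. Vural et al. (2026) give finite-sample guarantees for single-step recall, with non-orthogonal embeddings and much smaller networks than ours. To our knowledge, no earlier analysis shows that a jointly trained transformer attains the optimal learning curve of a multi-step task, including its constant.

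We use the associative-memory view of Bietti et al. (2023) and Nichani et al. (2025), and the standard fact that a wide first layer moves little (Jacot et al., 2018). Margin equations like the one in Theorem 1(b) appear for stand-alone associative memories in Cabannes et al. (2024).

## 3 Setting and results: state tracking

### 3.1 Preliminaries

We fix the chain length $L\ge2$ and the held fraction $q\in(0,1)$, put $p=1-q$, and let $N\to\infty$.

**Definition 1 (World and held facts).** There are $N$ entities and $N$ relations. A *world* gives each relation $r$ a permutation $\pi_r$ of the entities, such that $r\mapsto\pi_r(e)$ is a bijection for every $e$. Thus a world is a Latin square. A *fact* is a pair $a=(e,r)$ with answer $\pi_r(e)$, and there are $D=N^2$ facts. A *chain* $\chi=(r_1,\dots,r_L,e_0)$ has states $e_\ell=\pi_{r_\ell}(e_{\ell-1})$ and uses the fact $a_\ell=(e_{\ell-1},r_\ell)$ in *role* $\ell$. The held set $\mathcal H$ is a uniformly random set of $\lfloor qD\rfloor$ facts, and $\mathcal S$ is its complement.

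**Definition 2 (Data sources).** Under $\mathcal D_{\rm full}$, the entity $e_0$ is uniform and the relations are drawn independently with probabilities $\omega_r/N$. The frequencies $\omega_r$ are bounded by a constant $\bar\omega$, and we assume that the *missing mass*
$$\psi(s)=\lim_{N\to\infty}\frac1N\sum_r\omega_re^{-s\omega_r}$$
exists for all $s\ge0$. An *atomic example* draws $\chi\sim\mathcal D_{\rm full}$ and supervises $e_1$. A *trace* draws $\chi$ from $\mathcal D_{\rm full}$ conditioned on $a_1,\dots,a_L\in\mathcal S$, and supervises $e_1,\dots,e_L$.

The setting of J. Huang et al. (2026) is $\omega\equiv1$, for which $\psi(s)=e^{-s}$.

**Definition 3 (Budget and accuracy).** An atomic example costs $1$ and a trace costs a constant $\kappa>0$. Put $z=L/\kappa$. A *learner with budget $xD$* knows $\mathcal H$ and $\omega$, buys examples of total cost at most $xD$, and outputs a map from chains to entities. It may be randomized and may choose each source after seeing the earlier examples. Its *overall accuracy* is the probability under $\mathcal D_{\rm full}$ that it outputs $e_L$. Its *held accuracy* is the same probability conditioned on the chain using a held fact.

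Taking $\kappa=1$ counts examples, and other values of $\kappa$ can count tokens.

**Learning objective.** The loss on one example is $\sum_\ell\lambda_\ell\,\mathrm{CE}_\ell$, where $\mathrm{CE}_\ell$ is the cross-entropy of $e_\ell$ given $[r_1,\dots,r_L,e_0,\dots,e_{\ell-1}]$. Atomic examples have $\lambda_\ell=\mathbf 1\{\ell=1\}$ and traces have $\lambda_\ell=1/L$. Drawing an atomic example with probability $\beta$ gives, in expectation, the mixed objective of J. Huang et al. (2026).

### 3.2 Training a full transformer layer

**Definition 4 (Attention–MLP layer).** The token $v_i$ at position $i$ is embedded as $\mathbf x_i\in\mathbb R^d$, with $d=2N+2L$, by concatenating one-hot vectors for its identity and its position. Role $\ell$ is predicted at position $\bar\ell=L+\ell$ by
$$\alpha=\operatorname{softmax}\big((\mathbf x_i^\top A\,\mathbf x_{\bar\ell})_{i\le\bar\ell}\big),\qquad h=\sum_i\alpha_i\mathbf x_i,\qquad f=\frac1{\sqrt m}V^\top\mathsf C\,\phi(Wh),\qquad \hat p=\operatorname{softmax}(f).$$
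Here $A\in\mathbb R^{d\times d}$, $W\in\mathbb R^{m\times d}$, $V\in\mathbb R^{m\times2N}$ and $\phi(s)=2s^2$. The matrix $\mathsf C=I-\mathbf 1\mathbf 1^\top/m$ centers the hidden units. Initially $A=0$ and $V=0$, the token columns of $W$ have independent uniform $\pm1$ entries, and its position columns are zero.

This is the layer of J. Huang et al. (2026) with a quadratic activation and centering. Every entry of $A$, $W$ and $V$ is trained by SGD, with one fresh example per step and learning rate $\eta=N^{-\gamma}$.

A *schedule* fixes the source used at each step $t=0,\dots,n-1$. Put $n_1=\lceil D\log^2N\rceil$. A schedule is *admissible* if either

- $n\le n_1$ and it contains at least $N^{1+2\gamma}$ traces, in any positions; or
- $n_1<n\le n_1/\eta$ and its first $n_1$ steps contain at least $D$ traces.

Let $n_a$ be the number of training examples that supervise the fact $a$. Its *weighted exposure* is
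$$\tau_a=\eta\sum_{t,\ell}\lambda_{t\ell}\mathbf 1\{a_{t\ell}=a\},$$
where the subscript $t$ refers to the $t$-th example.

**Theorem 1 (One exposure is enough).** *Fix $L\ge2$, $K\ge1$ and $\gamma\in(0,1/2)$, and let $m\ge N^{21}$. Take any world, any admissible schedule, and any atomic and trace distributions that give each chain probability at most $K/N^{L+1}$. There are $c,C>0$, depending only on $L,K,\gamma$, such that for large $N$ the following hold after training, with probability at least $1-N^{-c}$.*

*(a) There is a set $\mathcal B$ of at most $N^{1+2\gamma}$ facts with the following property. Suppose that $n_a\ge1$ and $a\notin\mathcal B$, or that $n_a\ge C$. Then for every chain and every role $\ell$ with $a_\ell=a$, the unique largest logit is that of $e_\ell$.*

*(b) For every chain and every role $\ell$, with $a=a_\ell$,*
$$\Big|\mathrm{CE}_\ell-\log\Big(1+\frac1{X_a}\Big)\Big|\le N^{-c},\qquad\text{where } X_a+\log X_a=\tau_a-\log(2N).$$

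The proof is in Appendix A. Both parts hold for all chains at once, and the fact may have been seen in any role. Since $\gamma$ can be small, $D^{1/2+\gamma}$ traces suffice to teach composition for any fixed small $\gamma>0$.

Part (b) covers training until the loss vanishes. Take $\omega\equiv1$, draw atomic examples with probability $\beta\in(0,1)$, and run $sD\log N/\eta$ steps. By Chernoff's bound, atomic examples contribute $(\beta s+o(1))\log N$ to every $\tau_a$. A held fact then has loss $\max\{1-\beta s,0\}\log N+o(\log N)$ in every role. When $\beta s>1$, the loss tends to zero uniformly over all chains.

### 3.3 The learning curve and the optimal mixture

Suppose that a share $\beta$ of the budget $xD$ is spent on atomic examples. Define
$$F_H=1-\psi(\beta x),\qquad F_S=1-\psi\big(\beta x+(1-\beta)xz/p\big).$$
These will be the probabilities that a held and a non-held test fact have been seen. Put
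$$\mathrm{Acc}_{\rm all}(\beta,x)=(qF_H+pF_S)^L,\qquad \mathrm{Acc}_{H}(\beta,x)=\frac{(qF_H+pF_S)^L-(pF_S)^L}{1-p^L}.$$

**Theorem 2 (The transformer is an optimal learner).** *Fix $x>0$. The following hold for overall accuracy with $\mathrm{Acc}=\mathrm{Acc}_{\rm all}$, and for held accuracy with $\mathrm{Acc}=\mathrm{Acc}_H$. The $o(1)$ terms tend to zero in probability.*

*(a) In every world and for every $\beta\in[0,1]$, the transformer of Theorem 1 with greedy decoding has accuracy at least $\mathrm{Acc}(\beta,x)-o(1)$. The two sources may be presented in any fixed order. At $\beta=1$, a vanishing share of the budget is diverted to buy $\lceil N^{1+2\gamma}\rceil$ traces.*

*(b) In a uniformly random world, every learner with budget $xD$ has accuracy at most $\mathrm{Acc}(\hat\beta,x)+o(1)$, where $1-\hat\beta$ is the share of the budget that it spends on traces.*

*Hence $\max_\beta\mathrm{Acc}(\beta,x)$ is both the limiting Bayes accuracy and the limiting minimax accuracy, and SGD attains it.*

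In particular, reordering the data or adapting the mixture during training gives no gain in the limit. It remains to maximize over $\beta$. Define
$$\Gamma_{\rm all}=\max\Big\{1,\frac{z-p}q\Big\},\qquad \Gamma_H=\max\Big\{1,\frac{(z-p)(1-p^{L-1})}q\Big\}.$$

**Corollary 3 (Mixture law).** *Let $\beta^*_{\rm all}$ and $\beta^*_H$ maximize the two accuracy formulas.*

*(a) If $\omega\equiv1$, then*
$$1-\beta^*_{\rm all}=\min\Big\{1,\frac{p\log\Gamma_{\rm all}}{zx}\Big\}\quad\text{for every }x>0,\qquad \lim_{x\to\infty}x(1-\beta^*_H)=\frac{p\log\Gamma_H}z.$$

*(b) If $\omega\equiv1$ and $\kappa=1$, then with $\varrho=(1+\frac q{L-1})^{1/(L-1)}$,*
$$\lim_{x\to0}\beta_H^*=\frac L{(L-1)(1+\varrho+\dots+\varrho^{L-1})}\in\Big(\frac1L,\frac1{L-1}\Big).$$

*(c) If $\psi(s)\sim c\,s^{-\nu}$ as $s\to\infty$, then for either accuracy and its corresponding $\Gamma$,*
$$\lim_{x\to\infty}\frac{1-\beta^*}{\beta^*}=\frac pz\big(\Gamma^{1/(1+\nu)}-1\big).$$

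Appendix B proves both results. As an example, take $L=4$, $q=1/2$, $\kappa=1$ and $\omega\equiv1$. Overall accuracy is maximized by buying $\frac18(\log7)D\approx0.24D$ traces and spending all further budget on atomic facts. Case (c) arises for $\nu>1$ when the frequencies have a limiting density proportional to $\omega^{\nu-2}$ near zero.

**Effect of length and coverage.** Take $\omega\equiv1$ and $\kappa=1$, and consider held accuracy.

- In the small-budget limit, the optimal atomic share decreases with $q$, as in the surrogate. It also decreases with $L$, unlike in the surrogate.
- In the large-budget limit, the optimal number of traces per fact is $\frac pL\log[(L-p)(1+p+\dots+p^{L-2})]$. This decays like $p\log L/L$, so long chains favor atomic data, as in the surrogate.
- For $L\ge3$, the derivative of that number in $p$ is at least $(\log2-\frac12)/L>0$. At large budgets, holding out more facts therefore calls for *more* atomic data.

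These statements do not contradict the surrogate theorem, which concerns another model and another error measure. They show that neither of its trends holds at all budgets for an optimal learner.

## 4 Conclusion

In state tracking, the allocation problem has an exact asymptotic answer that applies to all learning algorithms, and a transformer trained by ordinary SGD achieves it. A vanishing share of traces teaches the model to compose. Further traces are worth buying only while they reveal new facts more cheaply than atomic examples do.

**Limitations.** Theorem 1 uses one-hot embeddings, a centered quadratic activation, and zero initial position weights in the MLP. We do not claim it for other activations. The width is a large polynomial that we have not optimized, and $W$ stays near its initialization, although the attention pattern changes completely. Theorem 2(b) concerns random worlds, and a learner that knows an algebraic structure of the world can do better. The mixture law concerns budgets proportional to the number of facts and does not model limited capacity. We report no experiments.

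## Appendix A. Proof of the one-exposure theorem

Throughout, $N$ is large and the constants $c,C$ depend only on $L,K,\gamma$. We write $X\lesssim Y$ for $X\le C(\log N)^CY$, and $X\asymp Y$ for $cY\le X\le CY$. Matrix norms are Frobenius norms. Time $t$ is the moment before step $t$. Put
$$\xi=\eta+\frac1{\eta^2N},$$
which is polynomially small because $0<\gamma<1/2$.

An *input* is a chain together with a role $\ell$. For an input, write $a=a_\ell$, $y=e_\ell$ and $\rho=\mathbf 1_y-\hat p$. The two tokens of $a$ sit at positions $\ell$ and $\bar\ell$. Every other position $i\le\bar\ell$ is a *distractor*, and every pair of positions other than $\{\ell,\bar\ell\}$ is a *distractor pair*. Define
$$w=4\alpha_\ell\alpha_{\bar\ell},\qquad \varepsilon=1-\alpha_\ell-\alpha_{\bar\ell},\qquad \delta=\alpha_\ell-\alpha_{\bar\ell}.$$
Then $w=(1-\varepsilon)^2-\delta^2$, and the sum of $\alpha_i\alpha_j$ over distractor pairs is at most $\varepsilon$. A subscript $t\ell$ refers to role $\ell$ of the $t$-th example.

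For each unordered pair $b$ of distinct tokens, define $U_b\in\mathbb R^{2N}$ by $U_b(0)=0$ and
$$U_b(t+1)=U_b(t)+\eta\sum_\ell\lambda_{t\ell}\sum_{i<j:\{v_i,v_j\}=b}4\alpha_i\alpha_j\,\rho_{t\ell}.\tag{1}$$
Here $\alpha$ and $\rho$ are those of the actual SGD run. We set $U=0$ on all other pairs of coordinates, and identify a fact with its pair of tokens.

**Lemma 1 (The MLP is a table of pairs).** *With probability at least $1-1/N$, at every time $t\le n$ and on every input,*
$$f=\sum_{i<j}4\alpha_i\alpha_jU_{\{v_i,v_j\}}+f^{\rm err},\tag{2}$$
*where $\|f^{\rm err}\|_1\le CN^{-4}$ and $\|\nabla_A\langle f^{\rm err},\rho\rangle\|\le CN^{-4}$, with $\rho$ held fixed in the gradient.*

*Proof.* Each update of $V$ is $\eta m^{-1/2}\sum_\ell\lambda_\ell\,\mathsf C\phi(Wh)\rho^\top$, so $\mathsf CV=V$ at all times. Writing $V_i$ for row $i$ of $V$,
$$f=2\sum_{j,k}h_jh_k\hat U_{jk},\qquad \hat U_{jk}=m^{-1/2}\sum_iV_iW_{ij}W_{ik}.$$
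We have $\|h\|_1=2$, $\|\rho\|_1\le2$ and $n\le N^3$. While all $|W_{ij}|\le2$, we get $\|V_i\|_1\le Cn/\sqrt m$, so each step changes $W_{ij}$ by at most $Cn/m$. By induction, $|W_{ij}(t)-W_{ij}(0)|\le Cn^2/m\le1$ throughout.

Expand $V_i$ as the sum of its updates and replace $W$ by $W(0)$ everywhere, keeping $h$ and $\rho$. This changes $\hat U_{jk}$ by at most $Cn^3/m$ in $\ell_1$ norm. One step then contributes
$$2\eta\sum_\ell\lambda_\ell\,\rho\sum_{j',k'}h_{j'}h_{k'}\operatorname{Cov}_i\big(W_{ij}W_{ik},\,W_{ij'}W_{ik'}\big),$$
where $\operatorname{Cov}_i$ is the empirical covariance over the initial rows. The population covariance is $1$ if $\{j,k\}=\{j',k'\}$ is a pair of distinct tokens, and $0$ otherwise. By Hoeffding's inequality, with the stated probability all empirical covariances are within $3m^{-1/3}$ of these values.

The population values give exactly (1). Hence
$$\|\hat U_{jk}-U_{\{j,k\}}\|_1\le C(nm^{-1/3}+n^3/m)\le CN^{-4}.$$
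Both claims follow because the $\alpha_i$ and their gradients are bounded. ∎

**Lemma 2 (Distractor pairs do not predict the answer).** *For either source, any positions $i<j\le\bar\ell$, any token $v$ and any pair $b$,*
$$\Pr(v_i=v)\le K/N,\qquad\Pr(\{v_i,v_j\}=b)\le2K/N^2.$$
*If $\{i,j\}$ is a distractor pair, then also $\Pr(\{v_i,v_j\}=b,\ e_\ell=v)\le2K/N^3$.*

*Proof.* It suffices to treat uniform chains, with $K=1$. The states are then independent and uniform, and each state is independent of the whole tuple of relations. So any two of the tokens are independent and uniform.

The relation $r_\ell$ is independent of all other tokens of the input taken together. If $\ell\notin\{i,j\}$, then $e_\ell=\pi_{r_\ell}(e_{\ell-1})$ is therefore uniform given $v_i,v_j$. Otherwise the distractor pair consists of $r_\ell$ and a token $v'$ at a position other than $\bar\ell$. Then $r_\ell,v',e_{\ell-1}$ are independent, and $e_\ell$ is again uniform given the pair. ∎

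We next define deterministic bounds for the distractor attention and for the size of the memory. Let $k_\ell(t)$ count the steps before $t$ that supervise role $\ell$. Put
$$u_{t\ell}=\min\Big\{1,\frac{D\log N}{\eta^2\min\{k_\ell(t),D\}^2}\Big\},\qquad R_t=\begin{cases}\eta\log^3N,&t\le n_1,\\ \log^3N,&t>n_1,\end{cases}$$
with $u_{t\ell}=1$ if $k_\ell(t)=0$. Let $\sum^*$ range over the supervised pairs $(t,\ell)$. Then
$$\sum\nolimits^*u_{t\ell}\lesssim\frac N\eta,\qquad \sum\nolimits^*\eta R_tu_{t\ell}\lesssim N\xi,\qquad R_tu_{t\ell}\lesssim\eta,\qquad R_nu_{n\ell}\lesssim\eta^2.\tag{3}$$
Indeed, in the first sum the terms with $k_\ell(t)<D$ contribute $\lesssim N/\eta$, and the others contribute $\lesssim\eta^{-3}\le N/\eta$. For $t>n_1$, admissibility gives $k_\ell(t)\ge D$, so $u_{t\ell}\lesssim1/(\eta^2D)\le\eta^2$. The second sum is therefore $\lesssim\eta N+\eta^{-2}=N\xi$, and the third bound follows as well. The last bound holds because $\min\{k_\ell(n),D\}\ge N/\eta^2$.

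An example *contains* a pair if both tokens occur among its $r_1,\dots,r_L,e_0,\dots,e_{L-1}$. Let $u_t$ be the largest $u_{t\ell}$ over the roles supervised at step $t$.

**Lemma 3 (Regularity of the sample).** *The following hold with probability at least $1-1/N$.*

- *(E1) For each $t\le n$, each pair is contained in at most $R_t/(2\eta)$ examples before time $t$.*
- *(E2) For each pair $b$, we have $\sum_tu_t\mathbf 1\{\text{example }t\text{ contains }b\}\le8$.*
- *(E3) For each $\ell$ and each $k$ with $N/\eta\le k\le\min\{k_\ell(n),D\}$, at least $ck^2/D$ of the first $k$ steps that supervise role $\ell$ use, in that role, a fact supervised at an earlier step.*

*Proof.* By Lemma 2, an example contains a given pair with probability at most $C/D$. The expected counts in (E1) are thus smaller than their thresholds by a factor of at least $c\log N$. Chernoff's bound and a union bound give (E1).

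The sum in (E2) has independent terms in $[0,1]$. By (3), its mean $\mu_0$ is at most $N^{-1/2}$. It exceeds $8$ with probability at most $(e\mu_0/8)^8\le N^{-4}$, and there are at most $2N^2$ pairs.

For (E3), put $j=\lfloor k/4\rfloor$. One source supplies at least $2j$ of the $k$ steps. Let $\mu$ be the law of $a_\ell$ under that source, and let $\mathcal F$ be the set of its first $j$ values. Facts with $\mu(a)\ge1/(2D)$ have total mass at least $1/2$, so
$$\mathbb E\mu(\mathcal F)\ge\tfrac12\big(1-e^{-j/(2D)}\big)\ge\frac j{8D}.$$
One example changes $\mu(\mathcal F)$ by at most $K/D$. By the bounded-differences inequality, $\mu(\mathcal F)\ge j/(16D)$ except with probability $e^{-cj}$. Given this, at least $j^2/(32D)$ of the next $j$ values lie in $\mathcal F$, except with probability $e^{-cj^2/D}\le e^{-c'/\eta^2}$. A union bound over $k$ and $\ell$ finishes the proof. ∎

From now on we work on the events of Lemmas 1 and 3. In (1), the coefficients that one example gives to one pair sum to at most $\eta$. So (E1) implies
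$$\|U_b(t)\|_1\le R_t,\qquad\tau_a\le R_n.$$

**The attention update.** Define $\theta_{t\ell}=\eta\lambda_{t\ell}\,w\,\langle U_a,\rho\rangle_+$, so that $0\le\theta_{t\ell}\le\eta R_t\lesssim\eta$. Differentiating (2) and using $\|\nabla_A\log(\alpha_i\alpha_j)\|\le8$ gives
$$A_{t+1}=A_t+\sum_\ell\theta_{t\ell}\nabla_A\log w_{t\ell}+\Xi_t,\tag{4}$$
$$\|\Xi_t\|\le C\eta\sum_\ell\lambda_{t\ell}\Big[\langle U_a,\rho\rangle_-+\varepsilon\sum_{\text{distractor pairs}}|\langle U_{\{v_i,v_j\}},\rho\rangle|\Big]+CN^{-4}.\tag{5}$$
Here $s_\pm=\max\{\pm s,0\}$. Moreover,
$$\nabla_A\log w=(\mathbf x_\ell+\mathbf x_{\bar\ell}-2h)\mathbf x_{\bar\ell}^\top=-\delta B+\Lambda,\tag{6}$$
where
$$B=(\mathbf x_\ell-\mathbf x_{\bar\ell})\mathbf x_{\bar\ell}^\top,\qquad \Lambda=\sum_{i\text{ distractor}}\alpha_i(\mathbf x_\ell+\mathbf x_{\bar\ell}-2\mathbf x_i)\mathbf x_{\bar\ell}^\top.$$
Note that $\|B\|^2=8$ and $\|\Lambda\|\le C\varepsilon$. The term $-\delta B$ balances the two relevant positions, and $\Lambda$ suppresses the distractors.

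Let $P$ be the position–position block of $A$. Let $Z$ be the orthogonal projection of $A$ onto the span of

- all coordinate directions outside that block, and
- the $L$ directions inside it that have $+1$ at $(\ell,\bar\ell)$ and $-1$ at $(\bar\ell,\bar\ell)$.

Every $B$ lies in this span, and the position–position block of every $\Lambda$ is orthogonal to it. In particular $\langle Z,B\rangle=\langle A,B\rangle=\log(\alpha_\ell/\alpha_{\bar\ell})$. Hence $\delta=(1-\varepsilon)\tanh(\langle Z,B\rangle/2)$, which gives
$$\delta\langle Z,B\rangle\ge2\delta^2,\qquad\delta^2\le2\|Z\|^2.\tag{7}$$

Let $\sigma$ be the first $t\le n$ at which $\|Z_t\|>1$ or $\sum_{t'<t}\|\Xi_{t'}\|>1$. Put $\sigma=n+1$ if there is no such time.

**Lemma 4 (Attention concentrates).** *Let $G_\ell(t)=\sum_{t'<t}\theta_{t'\ell}\varepsilon_{t'\ell}$. Then $G_\ell(t)\le C\log N$ for $t\le\min\{\sigma,n\}$. At each time $t<\sigma$, every input with role $\ell$ satisfies*
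$$w\ge c,\qquad\varepsilon\sum_{t'<t}\theta_{t'\ell}\le C\log N.$$

*Proof.* For a distractor $i$, define the gap $g_{\ell i}=\frac12(P_{\ell\bar\ell}+P_{\bar\ell\bar\ell})-P_{i\bar\ell}$. In the sum in (4), only role $\ell$ affects column $\bar\ell$ of $P$. By (6), it increases $g_{\ell i}$ by $\theta_{t\ell}(\varepsilon+2\alpha_i)$. The remainder changes $g_{\ell i}$ by at most $2\|\Xi_t\|$. Thus, for $t'\le t<\sigma$,
$$g_{\ell i}(t)\ge g_{\ell i}(t')+G_\ell(t)-G_\ell(t')-2.\tag{8}$$
In particular $g_{\ell i}(t)\ge G_\ell(t)-2\ge-2$.

Since $\|Z_t\|\le1$, each attention score differs from $P_{i\bar\ell}$ by at most $3$, and $|P_{\ell\bar\ell}-P_{\bar\ell\bar\ell}|\le\sqrt2$. So on every input
$$\alpha_\ell\asymp\alpha_{\bar\ell}\asymp1,\qquad\varepsilon\asymp\max_ie^{-g_{\ell i}(t)}\le e^{2-G_\ell(t)}.\tag{9}$$
This proves $w\ge c$. It also gives
$$e^{G_\ell(t+1)}-e^{G_\ell(t)}\le2\theta_{t\ell}\varepsilon_{t\ell}e^{G_\ell(t)}\le C,$$
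so $G_\ell\le\log(1+Cn)$ up to time $\min\{\sigma,n\}$.

Finally, (8) and (9) show that the value of $\varepsilon$ at time $t$, on any input with role $\ell$, is at most $C\varepsilon_{t'\ell}$ for each $t'<t$. Multiply by $\theta_{t'\ell}$ and sum. ∎

We now separate the two ways in which (1) writes to the slot of a fact $a$. The *signal* comes from steps that supervise $a$:
$$M_a(t)=\eta\sum_{t'<t}\sum_{\ell:\,a_{t'\ell}=a}\lambda_{t'\ell}\,w\,(1-\hat p_y).$$
The *contamination* $J_a(t)$ is the sum of the coefficients $4\eta\lambda_{t'\ell}\alpha_i\alpha_j$, before time $t$, over distractor pairs whose tokens form $a$. Both are nondecreasing, and $M_a(t)\le R_t$. Let $n_a(t)$ count the examples before time $t$ that supervise $a$.

**Lemma 5 (The memory stays clean).** *There is a constant $c_0>0$ such that the following hold at every time $t<\sigma$.*

*(i) We have $\sum_aJ_a\lesssim N$. Every fact $a$, with answer $y$, satisfies $J_a\le C\eta$ and $M_a\ge\min\{1,c_0\eta n_a\}$, and*
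$$-\frac{J_a}N\le U_a[y]-M_a\le J_a,\qquad\sum_{y'\ne y}U_a[y']_+\le J_a,\qquad \min_{y'}U_a[y']\ge-\frac{R_t}N.\tag{10}$$

*(ii) Every input satisfies $\varepsilon\le Cu_{t\ell}$.*

*(iii) Every input satisfies $\|f-wM_a\mathbf 1_y\|_\infty\lesssim\eta$, and $\hat p_{y'}\le(1-\hat p_y)/N$ for all $y'\ne y$.*

*(iv) Every input satisfies $\langle U_a,\rho\rangle\ge(1-\hat p_y)(M_a-2J_a/N)$.*

*Proof.* We use induction on $t$, assuming all four statements at earlier times.

**1. Memory.** By (ii), step $t'$ adds at most $C\eta u_{t'}$ to $\sum_aJ_a$, and it affects only pairs that it contains. The bounds on $J_a$ follow from (3) and (E2).

By (iii), $1-\hat p_y\ge1/2$ whenever $M_a\le1$. Until $M_a$ exceeds $1$, each example that supervises $a$ therefore adds at least $\eta w/(2L)\ge c_0\eta$ to it.

Again by (iii), each earlier residual $\rho$ has one entry in $[0,1]$ and all others in $[-1/N,0]$. At steps that supervise $a$, the positive entry is at $y$. Summing (1) gives (10).

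**2. Attention.** Let $k=\min\{k_\ell(t),D\}$. If $k<N/\eta$, then $u_{t\ell}=1$ and (ii) is trivial. Otherwise, consider the steps counted in (E3). By admissibility they precede time $n_1$, so at each of them $c_0\eta\le M_a\le\eta\log^3N\le1$. By (iii) and (iv), each has $\theta_{t'\ell}\ge c\eta^2$. Hence
$$\sum_{t'<t}\theta_{t'\ell}\ge c\eta^2k^2/D,$$
and Lemma 4 gives (ii). The constant obtained here depends only on Lemmas 3 and 4. The constants in the induction hypothesis affect only how large $N$ must be.

**3. Logits.** By (2),
$$\|f-wU_a\|_1\le4\varepsilon R_t+CN^{-4}.\tag{11}$$
This is $\lesssim\eta$ by (ii) and (3). Together with (10), it proves the first part of (iii). All $2N-1$ wrong labels then have logits $o(1)$, which proves the second part.

**4. Sign of the gradient.** Write $\langle U_a,\rho\rangle=(1-\hat p_y)U_a[y]-\sum_{y'\ne y}\hat p_{y'}U_a[y']$. Statement (iv) follows from (iii) and (10). ∎

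**Lemma 6 (The stopping time is not reached).** *Outside a further event of probability $\lesssim\sqrt\xi$, we have $\sigma=n+1$ and $\|Z_t\|^2\lesssim\xi^{1/4}$ for all $t\le n$.*

*Proof.* **1. Two first-moment bounds.** Let $\zeta_t^2$ be the sum of squares of the entries of $A_t$ whose row or column is indexed by a token of example $t$. These are also entries of $Z_t$. On the whole probability space, define
$$Y_1=\sum\nolimits^*\eta u_{t\ell}\,\mathbf 1\Big\{\max_b\|U_b(t)\|_1\le R_t\Big\}\sum_{\text{distractor pairs}}\big|U_{\{v_i,v_j\}}(t)[y]\big|,$$
$$Y_2=\sum\nolimits^*\eta R_tu_{t\ell}\,\mathbf 1\{\|Z_t\|\le1\}\,\zeta_t^2.$$
Example $t$ is independent of $U(t)$ and $A_t$. By Lemma 2, conditionally on the past,
$$\mathbb E\big|U_{\{v_i,v_j\}}[y]\big|\le\frac{2K}{N^3}\sum_b\|U_b\|_1,\qquad\mathbb E\zeta_t^2\le\frac CN\|Z_t\|^2.$$
Hence (3) gives $\mathbb EY_1+\mathbb EY_2\lesssim\xi$. By Markov's inequality, $Y_1+Y_2\le\sqrt\xi$ outside an event of probability $\lesssim\sqrt\xi$. We assume this bound. The remaining sums in this proof run over $t<\min\{\sigma,n\}$.

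**2. The remainder.** By Lemma 5(i) and (iv), the term $\langle U_a,\rho\rangle_-$ vanishes once $n_a(t)\ge1$. In the first example that supervises $a$, it is at most $2J_a/N$. Its total contribution to (5) is thus at most $C\eta\sum_aJ_a/N\lesssim\eta$.

For a distractor pair with tokens $b$, Lemma 5(iii) gives $|\langle U_b,\rho\rangle|\le|U_b[y]|+R_t/N$. Using Lemma 5(ii) and (3),
$$\sum_t\|\Xi_t\|\lesssim\eta+Y_1+\xi+nN^{-4}\lesssim\sqrt\xi.\tag{12}$$

**3. The projection.** Let $\Delta=\sum_\ell\theta_{t\ell}(-\delta B+\Lambda)_{t\ell}$ be the main term of (4). Since the position–position block of $\Lambda$ is orthogonal to $Z_t$, we have $|\langle Z_t,\Lambda\rangle|\le C\varepsilon\zeta_t$. By (7),
$$2\langle Z_t,\Delta\rangle+\|\Delta\|^2\le\sum_\ell\theta_{t\ell}\Big[(16L\theta_{t\ell}-4)\delta_{t\ell}^2+C\varepsilon_{t\ell}(\zeta_t+\theta_{t\ell})\Big].$$
The coefficient of $\delta_{t\ell}^2$ is negative. Since $\|Z_t\|$, $\|\Delta\|$ and $\|\Xi_t\|$ are at most $1$,
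$$\|Z_{t+1}\|^2\le\|Z_t\|^2+C\sum_\ell\theta_{t\ell}\varepsilon_{t\ell}(\zeta_t+\theta_{t\ell})+C\|\Xi_t\|.$$
Lemma 4 gives $\sum\theta\varepsilon\lesssim1$, so $\sum\theta^2\varepsilon\lesssim\eta$. By Cauchy–Schwarz and $\theta\varepsilon\le C\eta R_tu_{t\ell}$,
$$\sum\theta\varepsilon\zeta\le\Big(\sum\theta\varepsilon\Big)^{1/2}(CY_2)^{1/2}\lesssim\xi^{1/4}.$$
Therefore $\|Z_t\|^2\lesssim\xi^{1/4}$ for all $t\le\min\{\sigma,n\}$. Together with (12), this rules out $\sigma\le n$. ∎

**Proof of Theorem 1.** We work on the events above, so Lemmas 4 and 5 hold through time $n$.

**1. Decoding.** Let $\mathcal B=\{a:J_a(n)>c_0\eta/4\}$. By Lemma 5(i), $|\mathcal B|\lesssim N/\eta$, so $|\mathcal B|\le N^{1+2\gamma}$. Under either hypothesis of part (a), with $C$ large enough, the same lemma gives $M_a-2J_a\ge c_0\eta/2$. By (10) and (11), every $y'\ne y$ satisfies
$$f_y-f_{y'}\ge w(M_a-2J_a)-CR_nu_{n\ell}-CN^{-4}.$$
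The first term is at least $c\eta$, and the others are $\lesssim\eta^2$ by (3). This proves (a).

**2. Loss.** By (7) and Lemmas 5 and 6,
$$0\le1-w\le2\varepsilon+\delta^2\lesssim u_{t\ell}+\xi^{1/4}.\tag{13}$$
Since $M_a\le R_t$, Lemma 5(iii) and (3) give $\|f-M_a\mathbf 1_y\|_\infty\lesssim\xi^{1/4}$ at all times. Put $X=e^{M_a}/(2N)$. Uniformly over times and inputs,
$$1-\hat p_y=\frac{1+O(N^{-c})}{1+X},\qquad\mathrm{CE}_\ell=\log\Big(1+\frac1X\Big)+O(N^{-c}).\tag{14}$$

The quantity $\Phi=X+\log X$ has derivative $1+X$ with respect to $M_a$, and one step changes $M_a$ by at most $\eta$. By (14), step $t$ increases $\Phi$ by
$$(1+O(N^{-c}))\,\eta\sum_{\ell:\,a_{t\ell}=a}\lambda_{t\ell}w_{t\ell}.$$
By (13), (E2) and $\tau_a\le\log^3N$, these increments sum to $\tau_a+O(N^{-c})$, after decreasing $c$. Initially $\Phi=1/(2N)-\log(2N)$. Hence at time $n$,
$$X+\log X=\tau_a-\log(2N)+O(N^{-c}).$$
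Finally, $\log X$ is a 1-Lipschitz function of $\Phi$, and $\log(1+1/X)$ is a 1-Lipschitz function of $\log X$. So (14) proves (b). ∎

## Appendix B. Proof of the learning curve and the mixture law

Draw an infinite independent stream from each source. Let $\mathcal O=\mathcal O(x_1,x_2)$ be the set of facts supervised by the first $\lfloor x_1D\rfloor$ atomic examples and the first $\lfloor x_2D\rfloor$ traces. For a set $\mathcal F$ of facts, let $Q(\mathcal F)$ be the probability under $\mathcal D_{\rm full}$ that $a_1,\dots,a_L\in\mathcal F$.

**Lemma 7 (Chains made of observed facts).** *Put $F_H=1-\psi(x_1)$ and $F_S=1-\psi(x_1+Lx_2/p)$. For any sequence of worlds,*
$$Q(\mathcal S)\to p^L,\qquad Q(\mathcal O)\to(qF_H+pF_S)^L,\qquad Q(\mathcal O\cap\mathcal S)\to(pF_S)^L.$$
*The supremum of the errors over any bounded set of $(x_1,x_2)$ tends to zero in probability.*

*Proof.* **1. The held set.** Fix $x_1,x_2$. Chernoff's bound remains valid for sampling without replacement (Hoeffding, 1963). So with probability $1-o(1)$, uniformly in $e$ and for $s\in\{0,\,x_1,\,x_1+Lx_2/p\}$,
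$$\frac1N\sum_r\omega_re^{-s\omega_r}\mathbf 1_{\mathcal S}(e,r)=p\psi(s)+o(1),\qquad\frac1N\sum_r\omega_r\mathbf 1_{\mathcal S}(\pi_r^{-1}(e),r)=p+o(1).\tag{15}$$
Condition on such a held set. From any entity, a random step forward or backward stays in $\mathcal S$ with probability $p+o(1)$. Thus $Q(\mathcal S)\to p^L$, and both sources satisfy the hypothesis of Theorem 1 with $K=2(\bar\omega/p)^L$.

**2. Single facts.** Under $\mathcal D_{\rm full}$, the state $e_{\ell-1}$ is uniform and independent of the relations. Generate the chain outward from that state. By (15), a trace has $a_\ell=(e,r)$ with probability
$$(1+o(1))\,\frac{\omega_r\mathbf 1_{\mathcal S}(e,r)}{pD}.$$
Prescribing the facts in two roles $\ell<\ell'$ fixes $e_{\ell-1},r_\ell,r_{\ell'}$, which has probability at most $K/N^3=o(1/D)$. Therefore, uniformly over distinct facts $a=(e,r)$ and $a'$,
$$\Pr(a\notin\mathcal O)=e^{-\omega_r(x_1+Lx_2\mathbf 1_{\mathcal S}(a)/p)}+o(1),\qquad\operatorname{Cov}\big(\mathbf 1_{\mathcal O}(a),\mathbf 1_{\mathcal O}(a')\big)=o(1).$$

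**3. Chains.** Put $\mu(e)=\frac1N\sum_r\omega_r\mathbf 1_{\mathcal O}(e,r)$ and $\bar\mu=qF_H+pF_S$. By Step 2 and (15), $\mu(e)$ has mean $\bar\mu+o(1)$ and variance $o(1)$, uniformly in $e$. Integrate out $r_L,r_{L-1},\dots,r_1$ in turn. Since each state is uniform,
$$|Q(\mathcal O)-\bar\mu^L|\le\frac LN\sum_e|\mu(e)-\bar\mu|,$$
which tends to zero in probability. The same argument applies to $\mathcal O\cap\mathcal S$, with $\bar\mu=pF_S$.

Both random quantities are monotone in $(x_1,x_2)$, and their limits are continuous. Convergence on finite grids therefore gives uniform convergence. ∎

**Lemma 8 (Unobserved facts cannot be guessed).** *Fix $x,\epsilon>0$ and let the world be uniformly random. Suppose that a learner with budget $xD$ outputs the map $\hat e$, and let $\mathcal O$ be the set of facts supervised in its examples. With probability $1-o(1)$,*
$$\Pr_{\chi\sim\mathcal D_{\rm full}}\big(\hat e(\chi)=e_L\text{ and some }a_\ell\notin\mathcal O\big)<\epsilon.\tag{16}$$

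*Proof.* **1. Fix the randomness.** Generate the traces by rejection from a stream of chains drawn from $\mathcal D_{\rm full}$. By Lemma 7 and Chernoff's bound, with probability $1-o(1)$ all traces bought are among the first $n'=\lceil4xD/(\kappa p^L)\rceil$ proposals.

The held set, the unlabelled chains in both streams, and the learner's coins are independent of the world. Fix all of them. The run is now a function of the world alone. Call a world *bad* if all traces bought are among the first $n'$ proposals and (16) fails. It suffices to show that the fraction of bad worlds is $o(1)$.

**2. Extract a one-step predictor.** In a bad world, there are a role $\ell$ and values of the other $L-1$ relations such that, conditionally on these values,
$$\Pr\big(\hat e(\chi)=e_L,\ a_\ell\notin\mathcal O\big)\ge\epsilon/L.$$
Let $\sigma_1$ and $\sigma_2$ be the permutations obtained by composing the relations before and after role $\ell$. Then
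$$\pi_r(e)=\sigma_2^{-1}\Big(\hat e\big(r_1,\dots,r_{\ell-1},r,r_{\ell+1},\dots,r_L,\sigma_1^{-1}(e)\big)\Big)\tag{17}$$
holds on a set $\mathcal Y$ of at least $\epsilon D/(L\bar\omega)$ facts $(e,r)$ outside $\mathcal O$.

**3. Encode the world.** Record the following:

- the $n'$ acceptance bits;
- the role $\ell$, the other relations, $\sigma_1$, $\sigma_2$ and the set $\mathcal Y$;
- the answers to all facts outside $\mathcal Y$, starting with those in $\mathcal O$ in the order in which the learner first meets them, and continuing in lexicographic order.

From this record one can replay the learner, which recovers $\mathcal O$ and $\hat e$. Equation (17) then supplies the answers on $\mathcal Y$. So the record determines the world, and the number of bad worlds is at most
$$2^{n'}\cdot LN^L(N!)^2\,2^D\cdot N^{D-\epsilon D/(L\bar\omega)}=e^{O(D)}N^{D-\epsilon D/(L\bar\omega)}.$$
The number of Latin squares of order $N$ is at least $(N!)^{2N}/N^{N^2}$ (van Lint and Wilson, 2001, Chapter 17), which is at least $(N/e^2)^D$. The ratio tends to zero. ∎

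**Proof of Theorem 2.** For (a), the schedule is admissible, and Step 1 of Lemma 7 verifies the remaining hypothesis of Theorem 1. By induction on the role, greedy decoding is correct on every chain whose facts all lie in $\mathcal O\setminus\mathcal B$. A test chain meets $\mathcal B$ with probability at most $L\bar\omega|\mathcal B|/D=o(1)$. Up to $o(1)$, the overall and held accuracies are therefore at least
$$Q(\mathcal O)\qquad\text{and}\qquad\frac{Q(\mathcal O)-Q(\mathcal O\cap\mathcal S)}{1-Q(\mathcal S)}.\tag{18}$$
Apply Lemma 7 with $x_1=\beta x+o(1)$ and $x_2=(1-\beta)x/\kappa+o(1)$.

For (b), Lemma 8 shows that the quantities in (18) also bound the accuracies of any learner from above, up to $o(1)$. An adaptive learner reads an initial segment of each stream, with $x_1\le\hat\beta x$ and $x_2=(1-\hat\beta)x/\kappa$. The uniformity in Lemma 7 covers these random values. Both accuracy formulas are nondecreasing in $F_H$ and $F_S$, which gives the bound. ∎

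**Proof of Corollary 3.**

**1. Overall accuracy for $\omega\equiv1$.** Put $s=(1-\beta)x\in[0,x]$. Then
$$1-qF_H-pF_S=e^{-x}\big[qe^s+pe^{s-sz/p}\big].$$
The bracket is strictly convex, with derivative $e^s[q-(z-p)e^{-sz/p}]$. Its minimizer is $\min\{x,\frac pz\log\Gamma_{\rm all}\}$.

**2. Large budgets.** Write $\psi_H=1-F_H$ and $\psi_S=1-F_S$, so that $\psi_S\le\psi_H$. For overall accuracy, let $E=1-\mathrm{Acc}_{\rm all}$ and $g=1$. For held accuracy, let $E=(1-p^L)(1-\mathrm{Acc}_H)$ and $g=1-p^{L-1}$. Monotonicity in $F_S$ and Taylor expansion give, in both cases,
$$E\ge1-(1-q\psi_H)^L\ge q\psi_H,\qquad E=L(q\psi_H+pg\psi_S)\big(1+O(\psi_H)\big).$$
Comparison with $\beta=1$ shows that every optimizer satisfies $\psi(\beta^*x)\le C\psi(x)$. As $x\to\infty$, this keeps $s$ bounded in case (a), and keeps $\beta^*$ bounded away from zero in case (c). On these compact ranges, $E/(L\psi(x))$ converges uniformly to
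$$qe^s+pg\,e^{s-sz/p}\qquad\text{and}\qquad q\beta^{-\nu}+pg\big(\beta+(1-\beta)z/p\big)^{-\nu},$$
respectively. Both limits are strictly convex, so the optimizers converge to their minimizers over $s\ge0$ and $0<\beta\le1$. Differentiating, these are given by
$$e^{sz/p}=\Gamma\qquad\text{and}\qquad\Big(1+\frac{(1-\beta)z}{p\beta}\Big)^{1+\nu}=\Gamma,$$
where $\Gamma=\max\{1,g(z-p)/q\}$. This completes (a) and (c).

**3. Small budgets.** Let $\omega\equiv1$ and $z=L$. As $x\to0$, the function $(1-p^L)\mathrm{Acc}_H/x^L$ converges uniformly in $\beta$ to
$$\big(L-(L-1)\beta\big)^L-\big(L-(L-p)\beta\big)^L.$$
Since $L-p=(L-1)\varrho^{L-1}$, the derivative of this limit has the sign of
$$L(\varrho-1)-(L-1)(\varrho^L-1)\beta.$$
Its unique maximizer is therefore the value in (b). That value lies in the stated interval because $L<\sum_{j<L}\varrho^j<L\varrho^{L-1}<L^2/(L-1)$. ∎
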